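# The Sharp Stable Embedding Threshold for Structured Sparse Recovery by Model Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well conditioned a measurement matrix must be for structured sparse recovery when the model is accessible only through its exact projection. Take any family of supports in an orthonormal basis, and a matrix with known isometry bounds $\mu\le L$ on unions of $t\ge2$ supports, with $t$ fixed. The standard guarantee for gradient projection requires $L/\mu<2$ at $t=2$. We prove that the threshold for this class of models is $t^t/(t-1)^{t-1}$, which equals $4$ at $t=2$. For any fixed ratio below the threshold, a deterministic dual averaging algorithm stably recovers every model signal with polynomially many projections and arithmetic operations. For any fixed ratio above it, every algorithm needs $\exp(N^{\Omega(1)})$ projections on some model in dimension $N$, even without noise and with unlimited computation.

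## 1 Introduction

We study the *structured sparse recovery* problem. Given $\Phi\in\mathbb R^{M\times N}$ and $u=\Phi x^*+n$, the goal is to estimate a vector $x^*$ whose support belongs to a prescribed family, such as rooted trees or clusters on a graph. Cevher and Jafarpour [1] approach it by combining gradients of the data error

$$f(x)=\|u-\Phi x\|^2$$

with a combinatorial projection onto the model. The appeal of this framework is that one algorithm serves every model that has a projection. The *a priori* guarantee stated in [1] needs a restricted condition number below about $2$. Their Nesterov iterative hard thresholding (NIHT) accumulates past gradients and does better in experiments, but has no such guarantee.

This raises a question about the framework itself: how large a condition number can *any* method built on model projections tolerate? We answer it for supports in an orthonormal basis. When the condition number is measured on unions of $t$ supports, the threshold is

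$$\kappa_t=\frac{t^t}{(t-1)^{t-1}}=\Big(\max_{0\le p\le1}p(1-p)^{t-1}\Big)^{-1}.$$

Theorem 1 gives an algorithm below $\kappa_t$, and Theorem 2 gives an unconditional lower bound on the number of projections above it.

## 2 Preliminaries

A *support model* is a family $\mathcal S$ of subsets of $[N]$, each of size at most $K$, that is closed under taking subsets. Its signals are $\Sigma=\{x:\operatorname{supp}x\in\mathcal S\}$. Sparsity in an orthonormal basis $E$ is covered by replacing $\Phi$ with $\Phi E$.

The matrix $\Phi$ is a *stable embedding* (SE) of order $t$, with bounds $0<\mu\le L$, if

$$\mu\|v\|^2\le\|\Phi v\|^2\le L\|v\|^2\quad\text{whenever $v$ is a sum of $t$ elements of }\Sigma. \tag{1}$$

For $t=2$, the ratio $L/\mu$ is the ratio $L_{2K}/\mu_{2K}$ of [1]. After rescaling $\Phi$, (1) is the model restricted isometry property of [2] with constant $\delta=(L-\mu)/(L+\mu)$. The thresholds $\kappa_2=4$, $\kappa_3=27/4$ and $\kappa_4=256/27$ correspond to $\delta=3/5$, $23/31$ and $229/283$.

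The model projection is

$$\mathcal M_K(v)\in\arg\min_{x\in\Sigma}\|x-v\|. \tag{2}$$

It restricts $v$ to a set $S\in\mathcal S$ that maximizes $\|v_S\|$. A *projection algorithm* receives $(\Phi,u,K,t,\mu,L)$ and learns about the model only by calling $\mathcal M_K$. Our upper bound allows any rule for ties, and our lower bounds hold with lexicographic tie-breaking. We count real arithmetic operations, including comparisons and square roots.

We assume that $\mathcal S$ contains every singleton. Coordinates that violate this can be found with $N$ projections and deleted. Products, powers and functions of vectors are taken entrywise. The symbol $\odot$ denotes the entrywise product of matrices, $C^{\odot0}$ is the all-ones matrix, and $A=\Phi^T\Phi$.

## 3 Gradient projection and the SAP algorithm

The basic recursion of model-based recovery is $x_{i+1}=\mathcal M_K(x_i-\nabla f(x_i)/(2L))$. Without noise, (1) with $t=2$ and (2) give

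$$f(x_{i+1})\le f(x_i)+\langle\nabla f(x_i),x^*-x_i\rangle+L\|x^*-x_i\|^2\le(L/\mu-1)f(x_i).$$

This argument of Garg and Khandekar [3] applies to every model (see [4, 5]) and yields the condition $L<2\mu$, or $\delta<1/3$. At order three, hard thresholding succeeds for $\delta<(\sqrt5-1)/2\approx0.618$ [6], a result stated for ordinary sparsity. At order four, the analysis in [2] assumes $\delta\le0.1$. Approximate projections are treated in [7].

Particular models allow more. For ordinary sparsity, $\ell_1$ minimization succeeds when $\delta<\sqrt{1-1/t}$ [8], and the choice of a convex regularizer for a given model is studied in [9]. We know of no earlier matching upper and lower bounds for general support models.

We propose *support averaging pursuit* (SAP). Like NIHT, it accumulates directions by Nesterov's dual averaging [10] and makes one projection per iteration. Its state, however, is a probability distribution over pairs $(v,S)$ with $\operatorname{supp}v\subseteq S\in\mathcal S$. It stores only

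$$y=\mathbb Ev,\qquad p=\mathbb E1_S,\qquad C=\operatorname{Cov}(1_S).$$

The search direction comes from applying (1) to the union of the unknown support with $t-1$ supports drawn from this distribution. The test vectors are built from the following scalar functions.

**Lemma 1** *Fix $t\ge2$. There are complex numbers $\xi_I$ and bounded rational functions $\beta_I:(0,1)\to\mathbb C$, indexed by $I\subseteq[t]$, such that $|\xi_I|\le1$, $\xi_{\{1\}}=0$, and the following holds. With $\alpha_I=\operatorname{Re}(\bar\xi_I\beta_I)$ and $\nu=p(1-p)$, for all $0<p<1$,*

$$\sum_I\alpha_I\,p^{|I|}=p,\qquad\sum_I\beta_I\,p^{|I|}=0, \tag{3}$$

$$\kappa_t\sum_I|\beta_I|^2\nu^{|I|}\le\nu+\sum_I\alpha_I^2\,\nu^{|I|}. \tag{4}$$

Given a state, let $w_k=y_k/p_k$ if $0<p_k<1$, and $w_k=0$ otherwise. Define the vectors $\nu=p(1-p)$, $a_I=w\,\alpha_I(p)$ and $b_I=w\,\beta_I(p)$, where $a_I$ and $b_I$ vanish wherever $w$ does. For $c\in\{a,b\}$ and a real symmetric matrix $B$, let

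$$\ell_c(B)=2\operatorname{Re}\sum_J\overline{c_{J\cup\{1\}}}\,\big((B\odot C^{\odot|J|})c_J\big),\qquad e_c=(2p-1)\sum_J|c_{J\cup\{1\}}|^2\nu^{|J|},$$

where $J$ ranges over subsets of $\{2,\dots,t\}$. Put $\lambda=L/\kappa_t$ and $\gamma=\mu-\lambda$. The directions for $y$ and $p$ are

$$\begin{aligned}
g&=\nabla f(y)-2(A-\mu\mathbf I)a_\emptyset+2\lambda w(1-p),\\
g'&=\ell_a(A-\mu\mathbf I)+\ell_b(L\mathbf I-A)-\mu e_a+Le_b-\lambda w^2.
\end{aligned} \tag{5}$$

**Lemma 2** *Assume (1) with $\gamma\ge0$. For every state and every $x\in\Sigma$, with $s=1_{\operatorname{supp}x}$,*

$$f(y)+\gamma\|y-x\|^2\le f(x)+\langle g,y-x\rangle+\langle g',p-s\rangle. \tag{6}$$

The last two terms of (6) are affine in the unknown $(x,s)$. Any online linear optimization method with small regret therefore drives the average of $y$ toward $x^*$, up to the noise level.

SAP runs in stages $i=0,1,\dots$, starting from $x_0=0$. (If $u=0$, it returns $0$.) Stage $i$ uses the radius $\rho=\rho_i=2^{1-i}\|u\|/\sqrt\mu$ and the atoms

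$$\mathcal A_i=\{(v,\rho1_S):\ \operatorname{supp}v\subseteq S\in\mathcal S,\ \|v-x_i\|_\infty\le\rho\}.$$

It starts from the point mass at $z_1=r_0=(x_i,\rho1_{\operatorname{supp}x_i})$. At iteration $j=1,\dots,T$, it writes $z_j=(y_j,\rho p_j)$, computes $G_j=(g,g'/\rho)$ from (5), and updates

$$r_j=r_{j-1}-\eta G_j,\qquad\zeta_j\in\arg\max_{\zeta\in\mathcal A_i}\langle r_j-z_j,\zeta\rangle,\qquad z_{j+1}=(1-\tau)z_j+\tau\zeta_j. \tag{7}$$

The distribution is mixed with the point mass at $\zeta_j$ in the same proportions, which determines the new $C$. Finding $\zeta_j$ takes one projection. The stage ends with $x_{i+1}=\mathcal M_K(T^{-1}\sum_{j\le T}y_j)$.

Let $B_t\ge1$ bound all $|\beta_I|$. The parameters are

$$D=\rho\sqrt{5N},\quad\Gamma=2^{t+5}B_t^2N^{3/2}L\rho,\quad T=\Big\lceil\Big(\frac{192\,\Gamma D}{\gamma\rho^2}\Big)^4\Big\rceil,\quad\tau=T^{-1/2},\quad\eta=\frac D{\Gamma T^{3/4}}.$$

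**Theorem 1** *Fix $t\ge2$. Let $\Phi$ satisfy (1) on a support model, with $\gamma=\mu-L/\kappa_t>0$. Let $u=\Phi x^*+n$, where $x^*\in\Sigma$ and $n$ is arbitrary. Run $i$ stages of SAP, and let $\hat x\in\Sigma$ minimize $f$ among $x_0,\dots,x_i$. Then*

$$\|\hat x-x^*\|\le\sqrt{\kappa_t}\left(\frac{2^{1-i}\|u\|}{\sqrt\mu}+\frac{7\|n\|}{\sqrt\gamma}\right).$$

*Each stage makes $\mathcal O_t((N^2L/\gamma)^4)$ projections. Once $A$ and $\Phi^Tu$ are formed, it uses $\mathcal O_t(N^2)$ operations per projection.*

SAP does not need to know $\|n\|$. If $n=0$, least squares on $\operatorname{supp}\hat x$ returns $x^*$ exactly once the error bound is below the smallest nonzero $|x^*_k|$. We prove these statements in the appendix. The next section shows that $\kappa_t$ cannot be increased.

## 4 Lower Bounds

**Phase transition.** Above $\kappa_t$, a model can contain a support that its projection almost never reveals.

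**Theorem 2** *Fix $t\ge2$ and $\kappa>\kappa_t$. There is $c>0$ such that, for infinitely many $N$, there are a matrix $\Phi$ with $\Phi\Phi^T=\mathbf I$, a vector $u$, and a collection of support models with a common $K$ that have the following properties.*

1. *On each model, (1) holds with $L=1$ and $\mu=1/\kappa$, and some nonzero $x^*\in\Sigma$ satisfies $\Phi x^*=u$.*
2. *For every randomized projection algorithm that makes at most $Q$ projections, there is a model in the collection on which its output satisfies*

$$\Pr\big[\|\hat x-x^*\|\le\|x^*\|/4\big]\le(Q+1)\exp(-N^c).$$

The theorem places no limit on computation between projections. It therefore covers every momentum rule, and every convex relaxation that accesses the model only through (2). Our examples have $K$ proportional to $N$. Appending unused coordinates makes $K/N$ and $M/N$ as small as any given constant.

**Noise amplification.** The factor $\gamma^{-1/2}$ in Theorem 1 is also necessary.

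**Corollary 1** *Fix $t\ge2$ and $0<\gamma\le1/2$. There is $c>0$ such that the following holds for infinitely many $N$. Every randomized projection algorithm that makes at most $Q$ projections has a noisy instance, with $L=1$ and $\mu=1/\kappa_t+\gamma$, on which*

$$\Pr\big[\|\hat x-x^*\|\le\|n\|/(6\sqrt\gamma)\big]\le(Q+1)\exp(-N^c).$$

**Overcomplete dictionaries.** The orthonormal basis in Theorem 1 cannot be replaced by an arbitrary dictionary.

**Proposition 1** *Fix $t\ge2$ and $\kappa>t$. There is $c>0$ such that the following holds for all large $N$. Every randomized projection algorithm that makes at most $Q$ projections has a noiseless instance on which*

$$\Pr\big[\|\hat x-x^*\|\le c\|x^*\|\big]\le(Q+1)e^{-cN}.$$

*In this instance $\Sigma$ is a union of exponentially many lines, and (1) holds with $L/\mu\le\kappa$.*

At $t=2$, the classical constant $2$ is thus sharp for general unions of subspaces, while the sharp constant for support models is $4$.

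## 5 Conclusion

For support models given by exact projections, stable recovery with polynomially many projections has its threshold at $L/\mu=t^t/(t-1)^{t-1}$. A dual averaging method over distributions on supports works at every ratio below it. The iteration bound is a polynomial of high degree, and we do not claim that SAP is practical. It remains open whether nearly linear time is possible up to the threshold, and what happens at $L/\mu=\kappa_t$ exactly.

## Appendix: Proofs

Several ingredients are borrowed. Averaging isometry inequalities over a random sparse representation follows Cai and Zhang [8]. Relaxing support indicators to marginals is standard; see [11]. We use the biased Fourier expansion [12], and (7) is the online Frank–Wolfe scheme of Hazan and Kale [13]. The lower bound uses a four-variable Boolean function of degree two known from query complexity [14], and a sampling argument in the style of [15].

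**Proof 1 (Lemma 1)** Let $\pi_I=p^{|I|}(1-p)^{t-|I|}$ and $\pi=\pi_{\{1\}}$. We first choose $\xi_{\{1\}}=0$ and $|\xi_I|=1$ for $I\ne\{1\}$ so that $m(p)=\sum_I\pi_I\xi_I$ satisfies

$$|m|^2\le(1-\pi)(1-\kappa_t\pi). \tag{8}$$

With $r=p/(1-p)$, this inequality reads

$$\Big|\sum_I\xi_Ir^{|I|}\Big|^2\le\big((1+r)^t-r\big)\big((1+r)^t-\kappa_tr\big). \tag{9}$$

For $t=2$, let $\xi_\emptyset,\xi_{\{2\}},\xi_{\{1,2\}}$ be the three cube roots of unity. Both sides of (9) then equal $(1-r)^2(1+r+r^2)$.

For $t\ge3$, choose the $\xi_I$ so that

$$\sum_I\xi_Ir^{|I|}=\big(1-(t-1)r\big)\Big(1+\frac{\sqrt{-1}}{t-1}r^{t-1}\Big).$$

To do so, take $\xi_\emptyset=1$, $\xi_{\{j\}}=-1$ for $j\ge2$, and $\xi_{[t]}=-\sqrt{-1}$. Each remaining coefficient has modulus at most one and must be written as a sum of at least three unit complex numbers, which is always possible.

The polynomial $(1+r)^t-\kappa_tr$ has a double root at $r_0=1/(t-1)$. By Taylor's formula it equals

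$$(r-r_0)^2\,t(t-1)\int_0^1(1-\theta)\big(1+(1-\theta)r_0+\theta r\big)^{t-2}d\theta=\big(1-(t-1)r\big)^2H(r).$$

Here $H$ has degree $t-2$, nonnegative coefficients, constant term $1$ and leading coefficient $(t-1)^{-2}$. The polynomial $(1+r)^t-r$ also has nonnegative coefficients. Keeping the two extreme terms of their product gives

$$\big((1+r)^t-r\big)H(r)\ge1+\frac{r^{2t-2}}{(t-1)^2},$$

which proves (9).

Now let $V(p)=\sum_I\pi_I|\xi_I-m|^2=1-\pi-|m|^2$. By (8), $V\ge\kappa_t\pi(1-\pi)>0$ on $(0,1)$. Define

$$\beta_I(p)=\frac{p(1-p)^{t-|I|}\,(\xi_I-m(p))}{V(p)}.$$

The numerator vanishes at $p=0$ and at $p=1$, since $m(1)=\xi_{[t]}$. The zeros of $V$ at these points are simple. Indeed, $V=\frac12\sum_{I,I'}\pi_I\pi_{I'}|\xi_I-\xi_{I'}|^2$, where $\xi_{\{1\}}\ne\xi_\emptyset$ and some $I$ of size $t-1$ has $\xi_I\ne\xi_{[t]}$. Hence $\beta_I$ is bounded.

The identities (3) follow from $\sum_I\pi_I(\xi_I-m)=0$ and $\sum_I\pi_I\bar\xi_I(\xi_I-m)=V$. Direct substitution gives

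$$\kappa_t\sum_I|\beta_I|^2\nu^{|I|}=\frac{\kappa_t\nu\pi}V\le\frac\nu{1-\pi}.$$

Since $\alpha_{\{1\}}=0$, (3) and the Cauchy–Schwarz inequality give

$$p^2\le\Big(\sum_I\alpha_I^2\nu^{|I|}\Big)\sum_{I\ne\{1\}}r^{|I|}=\Big(\sum_I\alpha_I^2\nu^{|I|}\Big)\frac{1-\pi}{(1-p)^t}.$$

The right side of (4) is therefore at least $\nu+\nu\pi/(1-\pi)=\nu/(1-\pi)$. ∎

**Proof 2 (Lemma 2)** Put $d=y-x$, $h=p-s$ and $s_1=s$. Let $s_2,\dots,s_t$ be the indicators of independent supports drawn from the state. For $I\subseteq[t]$ and $c\in\{a,b\}$, define the random vectors

$$\chi_I=\prod_{j\in I}(p-s_j),\qquad Y_c=\sum_Ic_I\chi_I.$$

Consider a coordinate $k$ outside all $t$ supports. Then $x_k=0$, $p_k<1$ and $(\chi_I)_k=p_k^{|I|}$. By (3), $(Y_a)_k=w_kp_k=d_k$ and $(Y_b)_k=0$. This also holds when $p_k=0$, because then $y_k=0$. Thus $Y_a-d$ and $Y_b$ are supported on a union of $t$ members of $\mathcal S$.

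Apply the lower bound in (1) to $Y_a-d$, and the upper bound to the real and imaginary parts of $Y_b$. Since $a_{\{1\}}=0$, we have $\mathbb EY_a=a_\emptyset$. Adding the inequalities and taking expectations gives

$$\mu\|d\|^2\le\|\Phi d\|^2-2\langle(A-\mu\mathbf I)a_\emptyset,d\rangle+\mathbb E\langle Y_a,(A-\mu\mathbf I)Y_a\rangle+\mathbb E\langle Y_b,(L\mathbf I-A)Y_b\rangle. \tag{10}$$

For $J,J'\subseteq\{2,\dots,t\}$, independence shows that $\mathbb E\chi_J\chi_{J'}^T$ equals $C^{\odot|J|}$ if $J=J'$ and vanishes otherwise. Also $\chi_{J\cup\{1\}}=h\chi_J$. The only surviving cross terms therefore pair $J$ with $J\cup\{1\}$, and

$$\mathbb E\|\Phi Y_c\|^2=Q_c+\langle\ell_c(A),h\rangle,\qquad Q_c=\sum_I\mathbb E\|\Phi(c_I\chi_I)\|^2.$$

Because $s$ is binary, $h^2=\nu+(2p-1)h$. The same expansion then gives

$$\mathbb E\|Y_c\|^2=P_c+\langle\ell_c(\mathbf I)+e_c,h\rangle,\qquad P_c=\sum_I\langle|c_I|^2,\nu^{|I|}\rangle.$$

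Substituting into (10), we obtain

$$\mu\|d\|^2\le\|\Phi d\|^2-2\langle(A-\mu\mathbf I)a_\emptyset,d\rangle+(Q_a-Q_b)+(LP_b-\mu P_a)+\langle g'+\lambda w^2,h\rangle. \tag{11}$$

The number $\xi_I$ is the same in every coordinate and $\Phi$ is real. Hence $\Phi(a_I\chi_I)=\operatorname{Re}\big(\bar\xi_I\Phi(b_I\chi_I)\big)$, and so $Q_a\le Q_b$.

Next, $\lambda\le\mu$ and (4) give

$$LP_b-\mu P_a\le\lambda(\kappa_tP_b-P_a)\le\lambda\langle w^2,\nu\rangle.$$

When $0<p_k<1$, we have $d_k=p_kw_k-x_k$ and

$$d_k^2+2w_k(1-p_k)d_k-w_k^2h_k-w_k^2\nu_k=s_k(w_k-x_k)^2\ge0.$$

In the other coordinates $w_k=0$, and the left side is again nonnegative. Therefore

$$\langle w^2,\nu\rangle\le\|d\|^2+2\langle w(1-p),d\rangle-\langle w^2,h\rangle.$$

Finally, $\|\Phi d\|^2=f(x)-f(y)+\langle\nabla f(y),d\rangle$. Inserting these relations into (11) yields (6). ∎

**Proof 3 (Theorem 1)** *One projection per iteration.* We must maximize a linear function $\langle\varphi,v\rangle+\langle\psi,1_S\rangle$ over $\mathcal A_i$. The set $S$ has to contain $F=\{k:|(x_i)_k|>\rho\}$, and $F\in\mathcal S$ because $x_i\in\Sigma$. For $k\in S$, the best value is $v_k=(x_i)_k+\rho\operatorname{sign}\varphi_k$, with gain $\omega_k=\varphi_kv_k+\psi_k$.

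Project the vector whose squared entries are $\max(\omega_k,0)$ outside $F$ and $1+\sum_l|\omega_l|$ on $F$. The support of the result contains $F$, and it maximizes the total gain among members of $\mathcal S$ that contain $F$. The remaining work in (5) and (7), including the update of $\mathbb E1_S1_S^T$, takes $\mathcal O_t(N^2)$ operations.

*Size of the directions.* Suppose that stage $i$ begins with

$$\|x_i-x^*\|\le\rho,\qquad\|n\|^2\le\gamma\rho^2/32. \tag{12}$$

Then $z^*=(x^*,\rho1_{\operatorname{supp}x^*})$ belongs to $\mathcal A_i$. The set $Z=\operatorname{conv}\mathcal A_i$ has diameter at most $D$, and $\|y_j-x^*\|_\infty\le2\rho$.

If $0<p_k<1$, some atom omits $k$, so $|(x_i)_k|\le\rho$. Since $w_k=\mathbb E[v_k\mid k\in S]$, it follows that $|w_k|\le2\rho$. The entries of $A$, $A-\mu\mathbf I$ and $L\mathbf I-A$ are at most $L$ in modulus, and those of $C$ are at most $1$. Bounding (5) term by term gives

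$$\|g\|_\infty\le14B_tNL\rho,\qquad\|g'\|_\infty\le2^{t+4}B_t^2NL\rho^2.$$

Hence $\|G_j\|\le\Gamma$.

*Regret.* Let $\Psi_j(z)=\frac12\|z-r_j\|^2$, and let $\tilde z_{j+1}$ minimize $\Psi_j$ over $Z$. Put

$$\Delta_j=\Psi_{j-1}(z_j)-\Psi_{j-1}(\tilde z_j),\qquad\sigma=\eta\Gamma=D\tau^{3/2}.$$

Then $\Delta_1=0$, $\|z_j-\tilde z_j\|\le\sqrt{2\Delta_j}$ and $\|\tilde z_j-\tilde z_{j+1}\|\le\sigma$. Since $\Psi_j-\Psi_{j-1}$ is affine with gradient $\eta G_j$,

$$\Psi_j(z_j)-\Psi_j(\tilde z_{j+1})\le\Delta_j+\sigma\big(\sqrt{2\Delta_j}+\sigma\big).$$

The choice of $\zeta_j$ and convexity give $\langle\nabla\Psi_j(z_j),\zeta_j-z_j\rangle\le\Psi_j(\tilde z_{j+1})-\Psi_j(z_j)$. Consequently,

$$\Delta_{j+1}\le(1-\tau)\big(\Delta_j+\sigma\sqrt{2\Delta_j}+\sigma^2\big)+\tau^2D^2/2.$$

By induction $\Delta_j\le8D^2\tau$, and so $\|z_j-\tilde z_{j+1}\|\le5DT^{-1/4}$.

The point $\tilde z_{j+1}$ also minimizes $\|z-z_1\|^2/(2\eta)+\sum_{l\le j}\langle G_l,z\rangle$ over $Z$. By induction on $j$, this minimum is at least $\sum_{l\le j}\langle G_l,\tilde z_{l+1}\rangle$. Thus $\sum_{j\le T}\langle G_j,\tilde z_{j+1}-z^*\rangle\le D^2/(2\eta)$. Combining the two estimates,

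$$\frac1T\sum_{j\le T}\langle G_j,z_j-z^*\rangle\le6\Gamma DT^{-1/4}\le\gamma\rho^2/32.$$

*Contraction.* Average (6) with $x=x^*$ over the stage, and let $\bar y=T^{-1}\sum_jy_j$. Convexity gives

$$\gamma\|\bar y-x^*\|^2\le\|n\|^2+\gamma\rho^2/32\le\gamma\rho^2/16.$$

By (2), $\|x_{i+1}-x^*\|\le2\|\bar y-x^*\|\le\rho_{i+1}$.

If $\|n\|\le\|u\|$, then $\|x_0-x^*\|\le\rho_0$, and the contraction continues until the noise condition in (12) fails or the algorithm stops. If $\|n\|>\|u\|$, then $\|x_0-x^*\|\le2\|n\|/\sqrt\mu$. In both cases, after $i$ stages some $l\le i$ satisfies

$$\|x_l-x^*\|\le\rho_i+6\|n\|/\sqrt\gamma.$$

Since $f(\hat x)\le f(x_l)$, (1) gives $\sqrt\mu\,\|\hat x-x^*\|\le\sqrt L\,\|x_l-x^*\|+2\|n\|$. The theorem follows from $L/\mu<\kappa_t$, $\gamma\le\mu$ and $\kappa_t\ge4$. ∎

**Proof 4 (Theorem 2)** *Constants.* Take $q\in(1/t,3/5)$ and an integer $k$ such that $qk$ is an integer. Let $\mathcal D$ be the set of $qk$-element subsets of $[k]$, and let $\mathcal D_j=\{d\in\mathcal D:j\in d\}$. Let $\phi_r$ be the fraction of $\mathcal D$ missed by $r$ distinct sets $\mathcal D_j$. Then $\phi_r\to(1-q)^r$ as $k\to\infty$. Choosing $q$ near $1/t$ and $k$ large, we get

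$$\mu_0:=\min\{\phi_{t-1}/t,\ \phi_t\}>1/\kappa.$$

Fix $q_0\in(1/t,q)$. Choose $m$ so that any sum of $m$ independent Bernoulli variables with means in $[1/4,3/4]$ takes each residue modulo $t$ with probability at most $q_0$. Such an $m$ exists because the nontrivial Fourier coefficients of the sum decay geometrically in $m$. Finally, choose $\varepsilon>0$ with $4mt\varepsilon\le1/4$ and $(1-4mt\varepsilon)\mu_0\ge1/\kappa$.

*Signals.* For a large integer $R$, let $\Omega=[R]^{4m}$. The coordinates are the triples $(\omega,e,d)\in\Omega\times\mathbb Z_t\times\mathcal D$, so $N=t|\mathcal D|R^{4m}$. Divide the $4m$ positions of $\omega$ into $m$ quadruples, and divide each quadruple into two pairs.

Draw $\theta\in\{\pm1\}^{4m\times R}$ uniformly. Position $j$ of $\omega$ reads the sign $\theta_{j,\omega_j}$. A quadruple whose pairs read $(a,a')$ and $(b,b')$ produces

$$\sigma=\tfrac12(ab+ab'+a'b-a'b')\in\{\pm1\}.$$

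Let $F_\theta(\omega)\in\mathbb Z_t$ count the quadruples with $\sigma=1$. Define

$$S_\theta=\{(\omega,e,d):e=F_\theta(\omega)\},\qquad x_\theta=1_{S_\theta}.$$

Suppose we condition on at most one sign in each pair of $\omega$. The values $\sigma$ remain independent, with means in $\{0,\pm1/2\}$. Under any such conditioning,

$$\Pr[F_\theta(\omega)=e]\le q_0\quad\text{for every }e. \tag{13}$$

*Matrix.* Call a function on $\Omega$ *additive* if, for each of the $2m$ pairs $(j,j')$ and all fixed values of the other positions, it has the form $\varphi_1(\omega_j)+\varphi_2(\omega_{j'})$. Let $\mathcal N$ be the space of vectors $v(\omega,e,d)$ that do not depend on $d$, sum to zero over $e$, and are additive in $\omega$. Let $\Phi$ have orthonormal rows and kernel $\mathcal N$.

Every function of a sign $\sigma$ is affine in $\sigma$, and $\sigma$ is linear in each of its two pairs. Hence $x_\theta-\mathbf 1/t\in\mathcal N$. All the signals $x_\theta$ therefore have the same measurements $u=\Phi\mathbf 1/t$.

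*Models.* Call $U\subseteq[R]$ *small* if $|U|\le\varepsilon R$. Let $\Omega_U$ be the set of $\omega$ in which some pair has both entries in $U$. The *decoys* are the sets

$$B_{U,j}=\{(\omega,e,d):\omega\in\Omega_U\text{ or }d\in\mathcal D_j\},\qquad U\text{ small},\ j\in[k].$$

Let $\Sigma_0$ consist of the vectors supported in a decoy. Let $\Sigma_\theta$ consist of these and the vectors supported in $S_\theta$. The size of $S_\theta$ does not depend on $\theta$, so the models share one value of $K$.

*Stable embedding.* Write an additive function on one pair as $\varphi=\varphi_1+\varphi_2$, with $\varphi_2$ of mean zero. Under the uniform measure,

$$\mathbb E[\varphi^21_{U\times U}]\le2\varepsilon(\mathbb E\varphi_1^2+\mathbb E\varphi_2^2)=2\varepsilon\,\mathbb E\varphi^2.$$

Summing over the pairs, an additive function has at most a fraction $4m\varepsilon$ of its energy on $\Omega_U$.

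A union of $t$ model supports lies in a set $W$ that is either a union of $t$ decoys, or a union of $S_\theta$ and $t-1$ decoys. Let $v\in\mathcal N$. The values of $\omega$ in the sets $\Omega_U$ of these decoys carry at most a fraction $4mt\varepsilon$ of $\|v\|^2$.

Fix any other $\omega$. In the first case, at least a fraction $\phi_t$ of the energy at $\omega$ lies outside $W$. In the second case, the fraction is at least $\phi_{t-1}/t$, because a vector of length $t$ with zero sum has at most a fraction $1-1/t$ of its energy in one entry. Hence $\|v_W\|^2\le(1-1/\kappa)\|v\|^2$.

It follows that any $z$ supported on $W$ has $\|P_{\mathcal N}z\|^2\le(1-1/\kappa)\|z\|^2$, where $P_{\mathcal N}$ is the orthogonal projector onto $\mathcal N$. This proves (1) with $L=1$ and $\mu=1/\kappa$.

*A single query.* Say that $v$ *exposes* $\theta$ if $v\notin\Sigma_0$ and $\|v_{S_\theta}\|\ge\|v_B\|$ for every decoy $B$. We claim that, for every fixed $v$,

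$$\Pr_\theta[v\text{ exposes }\theta]\le(q_0/q)^r,\qquad r=\lfloor\varepsilon R/(4m)\rfloor. \tag{14}$$

We may assume $v\notin\Sigma_0$. For small $U$, let $O_U$ be the set of coordinates with $\omega\notin\Omega_U$. Then $v_{O_U}\ne0$. Each $d$ lies in a fraction $q$ of the sets $\mathcal D_j$, so

$$\max_j\|v_{B_{U,j}}\|^2\ge\|v_{O_U^c}\|^2+q\|v_{O_U}\|^2.$$

Thus, if $v$ exposes $\theta$,

$$\|v_{S_\theta\cap O_U}\|^2\ge q\|v_{O_U}\|^2\quad\text{for every small }U. \tag{15}$$

Sample $r$ coordinates in sequence, independently of $\theta$. At each step, let $U$ be the set of all entries of the previously sampled $\omega$'s, and draw from $O_U$ with probability proportional to $v^2$. The set $U$ stays small. If $v$ exposes $\theta$, then by (15) all the samples lie in $S_\theta$ with probability at least $q^r$.

Now fix the samples and let $\theta$ be random. At each step, the signs $\theta_{j,l}$ with $l\in U$ determine whether the earlier samples lie in $S_\theta$. These signs include at most one from each pair of the new sample. By (13), all the samples lie in $S_\theta$ with probability at most $q_0^r$. Comparing the two bounds proves (14).

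*Adaptive queries.* If $v$ does not expose $\theta$, it has the same nearest points in $\Sigma_\theta$ and in $\Sigma_0$. Fix the random bits of the algorithm and run it on $\Sigma_0$. By (14), with probability at least $1-(Q+1)(q_0/q)^r$, none of its queries exposes $\theta$, and neither does its output $\hat x$. In that event, its run on $\Sigma_\theta$ is identical.

An accurate output does expose $\theta$. Indeed, $|\Omega_U|\le|\Omega|/4$, so every decoy $B$ satisfies

$$\|(x_\theta)_{B^c}\|^2\ge\tfrac34(1-q)\|x_\theta\|^2>\tfrac14\|x_\theta\|^2.$$

If $\|\hat x-x_\theta\|\le\|x_\theta\|/4$, then $\|\hat x_{B^c}\|>\|x_\theta\|/4\ge\|\hat x_{S_\theta^c}\|$ for every decoy $B$, which is exposure.

The success probability, averaged over $\theta$, is therefore at most $(Q+1)(q_0/q)^r$. Since $r=\Theta(N^{1/(4m)})$, the theorem holds with $c=1/(5m)$ for large $R$. ∎

**Proof 5 (Corollary 1)** Since $\kappa_t>2$, there is $\kappa>\kappa_t$ with $2\gamma+(1-2\gamma)/\kappa\ge1/\kappa_t+\gamma$. Take the construction of Theorem 2 for this $\kappa$, and replace $\Phi$ by $\Phi'=\mathbf I-(1-\sqrt{2\gamma})P_{\mathcal N}$. Then

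$$\|\Phi'z\|^2=2\gamma\|z\|^2+(1-2\gamma)\|\Phi z\|^2,$$

which gives the stated SE bounds.

Let $u=\Phi'\mathbf 1/t$. The noise $n=u-\Phi'x_\theta$ has norm at most $\sqrt{2\gamma}\,\|x_\theta\|$. An error of at most $\|n\|/(6\sqrt\gamma)$ is then less than $\|x_\theta\|/4$. The input does not depend on $\theta$, so the preceding argument applies. ∎

**Proof 6 (Proposition 1)** Fix a small $\eta>0$ and a subspace $H\subset\mathbb R^{N-1}$ of dimension $\lceil\eta^2N\rceil$. Let $\Phi$ have orthonormal rows and kernel $\{0\}\times H$.

Draw a set $\mathcal P$ of $\lceil e^{2\eta^2N}\rceil$ uniform unit vectors in $\mathbb R^{N-1}$. With high probability it has three properties:

1. Distinct $p,p'\in\mathcal P$ satisfy $|\langle p,p'\rangle|\le3\eta$.
2. Every $p\in\mathcal P$ satisfies $\|P_Hp\|\le5\eta$.
3. Every unit vector $y$ satisfies $\langle y,p\rangle\ge\eta/2$ for some $p\in\mathcal P$.

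The first two follow from concentration on the sphere and a union bound. For the third, each cap $\{p:\langle y,p\rangle\ge\eta\}$ has measure at least $e^{-\eta^2N}$ for large $N$, and we take a union bound over an $\eta/2$-net. Fix such a set $\mathcal P$.

Draw $v$ uniformly from the sphere of radius $1+\eta$ in $H$. The model consists of the lines through $(1,\eta p)$ for $p\in\mathcal P$, together with the line through $x^*=(1,\eta v)$. The measurements $u=\Phi(1,0)$ do not depend on $v$.

Let $z=\sum_{j\le t}a_j(1,\eta p_j)$ with distinct $p_j\in\mathcal P\cup\{v\}$. The Gram matrix of the $p_j$ is $\mathbf I+\mathcal O_t(\eta)$. Hence $\eta\|a\|\le(1+\mathcal O_t(\eta))\|z\|$, and also $|\sum_ja_j|\le\|z\|$. The component of $z$ in the kernel has norm at most $\eta(\|a\|_\infty+\mathcal O_t(\eta)\|a\|)$. Since

$$\|a\|_\infty\le\sqrt{1-1/t}\,\|a\|+\Big|\sum_ja_j\Big|\Big/t,$$

this norm is at most $(\sqrt{1-1/t}+\mathcal O_t(\eta))\|z\|$. For small $\eta$, (1) therefore holds with $L=1$ and $\mu=1/\kappa$.

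For a nonzero query $(y_0,y)$, the third property gives $p\in\mathcal P$ with $|y_0+\eta\langle y,p\rangle|\ge|y_0|+\eta^2\|y\|/2$. Except with probability $e^{-\Omega(N)}$, we have $|\langle y,v\rangle|\le\eta\|y\|/2$. As $(1,\eta v)$ is longer than $(1,\eta p)$, the line through $x^*$ is then not a nearest line. Moreover, any fixed output lies within $\eta/2$ of $x^*$ with probability $e^{-\Omega(N)}$. Comparing with the run on the model without the hidden line, as in Theorem 2, completes the proof. ∎
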